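\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\EE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[Storage fees with no periodic optimum]{Storage fees with no periodic optimal arrangement of warehouses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 52C23, 90B85}
\begin{document}

\begin{abstract}
We study semi-discrete optimal transport with storage fees when the number and locations of the warehouses are also optimized. The source is Lebesgue measure on a large square in the plane, the cost is the squared distance, and every warehouse is charged the same function of its load. We construct an increasing, concave, piecewise affine fee for which no periodic arrangement attains the asymptotically optimal cost per unit area. More generally, every finite set of Wang tiles gives an increasing, concave, piecewise affine fee, together with a lower bound for the cost per unit area. The bound is sharp exactly when the tiles tile the plane, and it is attained by a periodic arrangement exactly when they tile periodically.
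\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Optimal location with storage fees}
We first recall the transport problem with storage fees of Bansil and Kitagawa \cite{BK}. Given an absolutely continuous measure $\mu$ on a set $X$, a cost $c$, points $y_1,\dots,y_N$, and a function $F$ on $\R^N$, one minimizes
\begin{equation}\label{eq:problem}
\int_X c(x,T(x))\,d\mu+F(\lambda),\qquad T_\#\mu=\sum_{j=1}^N\lambda^j\delta_{y_j},
\end{equation}
over measurable maps $T:X\to\{y_1,\dots,y_N\}$. The points are warehouses and the $\lambda^j$ are their loads.

Our subject is the ``upper level problem'' that is set aside in \cite{BK}, in which one also minimizes over the locations. We leave $N$ free as well, and take the homogeneous data
\[
X=[0,L]^2,\qquad d\mu=dx,\qquad c(x,y)=|x-y|^2,\qquad F(\lambda)=\sum_jf(\lambda^j).
\]
Write $\mathfrak m_f(L)$ for the minimum. Our fees will have the form
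\begin{equation}\label{eq:menu}
f(0)=0,\qquad f(m)=\min_{k}\,(g_k+w_km)\quad(m>0),
\end{equation}
with finitely many pairs $g_k,w_k>0$. Such a function is increasing, concave and lower semicontinuous. In economic terms, the leasing company offers a finite list of contracts, each made of a rent and a price per unit stored. The same list is offered at every location.

A \emph{periodic arrangement} consists of a lattice $\Gamma\subset\R^2$ of rank two, a locally finite $\Gamma$-invariant set $Y$, and a measurable map $T:\R^2\to Y$ commuting with the translations in $\Gamma$. Its \emph{cost per unit area} is
\[
\frac1{|\R^2/\Gamma|}\Big(\int_{\R^2/\Gamma}|x-T(x)|^2dx+\sum_{y\in Y/\Gamma}f\big(|T^{-1}(y)|\big)\Big).
\]
There is no restriction on the period or on the number of warehouses per period. For the fees we use, $e(f):=\lim_{L\to\infty}L^{-2}\mathfrak m_f(L)$ exists and is the infimum of the cost per unit area over all periodic arrangements. The crystallization question, in a weak form, asks whether this infimum is attained.

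We show that it need not be. \emph{There is a fee of the form \eqref{eq:menu} for which every periodic arrangement has cost per unit area strictly larger than $e(f)$} (Corollary \ref{cor:main}). This follows from Theorem \ref{thm:main}, which says that the fee alone can impose arbitrary matching rules. For each finite set $W$ of Wang tiles we find such a fee $f$ and a number $e_0\le e(f)$. Equality holds if and only if $W$ tiles the plane, and a periodic arrangement with cost per unit area $e_0$ exists if and only if $W$ tiles periodically. When $W$ tiles the plane, the minimizers in $[0,L]^2$ display its matching rules outside a set of area $O(L)$ (Corollary \ref{cor:square}).

These fees have many affine pieces and are finely tuned. We prove that they exist, but we do not compute their coefficients.

\subsection{Previous results}
For fixed locations, problem \eqref{eq:problem} was studied by Crippa, Jimenez and Pratelli \cite{CJP} for separable fees. The paper \cite{BK} treats general convex $F$ and obtains duality, uniqueness and stability. Bilevel location problems of this kind appear in \cite{MP}.

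When $f$ is constant on $(0,\infty)$, Fejes T\'oth's theorem on sums of moments \cite{FT} shows that the regular hexagonal tiling is asymptotically optimal. Bouchitt\'e, Jimenez and Mahadevan \cite{BJM} developed the asymptotic theory for a general class of fees. Optimality of the hexagonal tiling was extended to $f(m)=\sqrt m$ by Bourne, Peletier and Theil \cite{BPT}, and to $f(m)=m^\alpha$ with $\alpha\le0.583$ by Bourne and Cristoferi \cite{BC}. The introduction of \cite{BC} records the expectation that optimal configurations form periodic patterns, whose geometry depends on the cost, the penalization and the dimension. In \cite[Remark 1.8]{BC} the authors point to evidence from \cite{BJM} that crystallization may fail for some subadditive fees, or at least that cells of several sizes may occur. They ask for the largest class of fees for which it holds. Our result shows that this class does not contain all increasing concave fees, even if every periodic pattern is counted as a crystal. To our knowledge it is the first example of a fee with no periodic optimum for the uniform source and the quadratic cost.

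Several ideas in the proof come from elsewhere. Aperiodic sets of Wang tiles are due to Berger \cite{Ber}, and their use to produce nonperiodic ground states of lattice models goes back to Radin \cite{Rad}. In our problem there is no underlying lattice and the interaction cannot be prescribed, since the only free datum is one function of one variable. For packings of unequal hard discs, Fernique \cite[Section 5]{Fer} conjectured aperiodic examples and suggested looking for them by deforming the hexagonal packing. We use no result on that question. Disc-shaped cells occur in unbalanced quantization \cite{BSW}. We use the area bound for Delaunay triangles from Chang and Wang's proof of Thue's theorem \cite{CW}, and a positive equilibrium stress as in the rigidity theory of packings \cite{Con}. Redistributing energy among triangles by terms that cancel at each vertex is standard in packing problems \cite{Ken,BF}, and \cite{MS} is a recent calibration of this type for Coulomb systems.

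\subsection{Outline}
In Section \ref{sec:discs} we rewrite the problem in terms of discs that earn a profit and pay for overlapping. In Section \ref{sec:tiles} we encode Wang tiles by nearly equilateral triangles. Section \ref{sec:cluster} introduces a cluster of seven discs. Three large discs mark a triangle, and four smaller ones fit well between them only if the matching rules hold. A \emph{calibration} is a choice of contracts for which this statement takes the form of a sharp inequality. In Section \ref{sec:global} we show that a calibration controls all arrangements, and in Section \ref{sec:exist} we prove that calibrations exist. The main difficulty there is that the gaps between the discs are served by many tiny warehouses whose optimal positions are unknown. The main results are deduced in Section \ref{sec:main}.

\subsection{Notation and conventions}
We write $|\cdot|$ for area as well as for the Euclidean norm, and $s_+=\max(s,0)$. Discs are closed, and a \emph{packing} is a family of discs with disjoint interiors. For a $\Gamma$-periodic object we put $A=|\R^2/\Gamma|$, and sums and cardinalities are taken modulo $\Gamma$. When $i,j,k$ index the vertices of a triangle, they are distinct. The letter $C$ denotes constants that may change from line to line.

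A \emph{Wang tile} is a unit square with labeled edges. A tiling by a finite nonempty set $W$ of such tiles is a map $\Z^2\to W$ for which adjacent tiles carry the same label on their common edge. It is \emph{periodic} if it is invariant under a subgroup of rank two.

\section{Warehouses as discs}\label{sec:discs}
In this section we eliminate the transport map from the problem.

\begin{defin}
A \emph{tariff} is a pair $(r,p)$ with $0<r<\sqrt2$ and $p<\pi r^4/2$, called its \emph{radius} and \emph{profit}. A finite list of tariffs and a number $\gamma>0$ define the fee
\begin{equation}\label{eq:fee}
f(m)=\min\Big\{\gamma+2m,\ \min_k\Big(\frac{\pi r_k^4}2-p_k+(2-r_k^2)m\Big)\Big\},\qquad m>0,
\end{equation}
which is of the form \eqref{eq:menu}. A \emph{configuration} is a locally finite family of points $y_j$, each with a tariff $(r_j,p_j)$ from the list, together with a locally finite set $Z$. We regard $y_j$ as the center of a disc of radius $r_j$. The points of $Z$, called \emph{fillers}, are the warehouses using the contract $\gamma+2m$.
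\end{defin}

For a configuration put
\[
h_j(x)=|x-y_j|^2-r_j^2,\qquad\varphi=\min_jh_j,\qquad u_j=(-h_j)_+,\qquad d_Z=\dist(\cdot,Z).
\]
The \emph{energy} of a $\Gamma$-periodic configuration is
\begin{align}
E&:=\int_{\R^2/\Gamma}\min(\varphi,d_Z^2)+\sum_j\Big(\frac{\pi r_j^4}2-p_j\Big)+\gamma\#Z\notag\\
&\phantom{:}=\int_{\R^2/\Gamma}\Big(\sum_ju_j-\max_ju_j\Big)+\int_{\R^2/\Gamma}\min(\varphi_+,d_Z^2)+\gamma\#Z-\sum_jp_j.\label{eq:E}
\end{align}
Inside the integrals, $j$ runs over all discs in the plane. The equality holds because $\int u_j=\pi r_j^4/2$ and $\min(\varphi,d_Z^2)=-\max_ju_j+\min(\varphi_+,d_Z^2)$.

\begin{lem}\label{lem:reform}
Let $f$ be given by \eqref{eq:fee}. Every periodic arrangement gives a configuration on its nonempty warehouses for which $2+E/A$ is at most the cost per unit area. Every periodic configuration gives an arrangement with cost per unit area at most $2+E/A$. The limit $e(f)$ exists and equals the infimum of either quantity.
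\end{lem}
\begin{proof}
Given an arrangement, assign to each nonempty warehouse $y$ a contract $(g_y,w_y)$ that is cheapest for its load. The cost per period is then $\int(|x-T(x)|^2+w_{T(x)})\,dx+\sum g_y\ge2A+E$. Given a configuration, send $x$ to a warehouse minimizing $|x-y|^2+w_y$, and use $f(m)\le g_y+w_ym$.

The latter map moves points a bounded distance, so its restriction to the square gives $\mathfrak m_f(L)\le(2+E/A)L^2+O(L)$. The same reformulation on the square shows that a minimizer exists there, since the positive rents bound the number of warehouses. Its nonempty warehouses are the centroids of their cells, and so lie in the open square. Repeating it gives a periodic arrangement with cost per unit area $L^{-2}\mathfrak m_f(L)$. The last assertion follows.
\end{proof}

For two discs with radii $r,r'$ and centers at distance $d$, we call $\omega=r+r'-d$ their \emph{overlap} and $\Omega=\int\min(u,u')$ their \emph{pair energy}. By the layer cake formula, $\Omega$ is nondecreasing in $\omega$. For small $\omega>0$ the common chord cuts the intersection into caps of heights $\omega(2r'-\omega)/2d$ and $\omega(2r-\omega)/2d$. A cap of height $h$ in the disc of radius $r$ contributes $\frac43\int_0^h(2rs-s^2)^{3/2}ds$. Hence, for $\omega$ near zero,
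\begin{equation}\label{eq:pair}
\Omega=\omega_+^{5/2}J(\omega,r,r')\qquad\text{with $J$ smooth and positive.}
\end{equation}
In particular $\Omega$ is of class $C^2$ there.

\section{Wang tiles as triangles}\label{sec:tiles}
Fix a finite set $W$ of Wang tiles. Let $\LL$ be the lattice generated by $\mathbf e_1=(2,0)$ and $\mathbf e_2=(1,\sqrt3)$, triangulated by equilateral triangles of side $2$. The six edge vectors are distinct and nonzero modulo $3\LL$.

\begin{defin}
The set of \emph{colors} is $\mathcal C=W\times(\LL/3\LL)$. A set $\tau=\{c_1,c_2,c_3\}$ of colors is a \emph{legal triple} if $c_i=(\mathsf w_i,x_i+3\LL)$, where $x_1,x_2,x_3$ are the vertices of a triangle of the triangulation, and $\mathsf w_j$ may be placed to the right of (respectively above) $\mathsf w_i$ whenever $x_j-x_i=\mathbf e_1$ (respectively $\mathbf e_2$).

Let $v=(v_c)_{c\in\mathcal C}$ be vectors in $\R^2$ with $|v_c|<1/100$. We write $\Delta_\tau(v)$ for the triangle with vertices $x_i+v_{c_i}$, colored by the $c_i$. It is well defined up to translation. A \emph{$v$-tiling} is a triangulation of the plane with colored vertices in which every triangle is congruent, with its colors, to some $\Delta_\tau(v)$. Reflections are allowed.
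\end{defin}

For $v=0$, the reflected copies of a single triangle form a $v$-tiling. The vectors $v_c$ serve to exclude such foldings. A \emph{star} is a color $c$ together with a cyclic sequence $c_1,\dots,c_6$ such that every $\{c,c_n,c_{n+1}\}$ is legal. The residues determine an edge vector from $c$ to each $c_n$, and the star is \emph{folded} if these six vectors are not all distinct. We call $v$ \emph{rigid} if, for every folded star, the angles at $c$ of the six triangles $\Delta_{\{c,c_n,c_{n+1}\}}(v)$ do not add up to $2\pi$.

\begin{lem}\label{lem:tiles}
Almost every $v$ is rigid. If $v$ is rigid, then a $v$-tiling exists if and only if $W$ tiles the plane, and a periodic $v$-tiling exists if and only if $W$ tiles periodically.
\end{lem}
\begin{proof}
There are finitely many stars and each angle sum is real analytic in $v$. So it suffices to show that the angle sum of a folded star is not constant. Consecutive edge vectors differ by a rotation through $\pm\pi/3$. In a folded star the signs are not all equal, so the total rotation is zero, and the arguments lift to a closed walk in an interval of length at most $\pi$. Let $c'$ be a color at which this walk is maximal. Every occurrence of $c'$ in the sequence has the same edge vector, hence is also a maximum. Changing $v_{c'}$ so as to turn this edge counterclockwise increases the angles adjacent to it and leaves the others unchanged.

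A tiling by $W$ colors $\LL\cong\Z^2$, and moving each point of color $c$ by $v_c$ gives a $v$-tiling. It is periodic if the original tiling is.

Conversely, take a $v$-tiling. All its angles are within $2^\circ$ of $60^\circ$, so every vertex has degree six, and its star is not folded because $v$ is rigid. The edge vectors determined by the residues sum to zero around each triangle. They are therefore the increments of a map $\iota$ from the vertices to $\LL$, and $\iota$ is bijective on every star. If each triangle is given the equilateral metric, the piecewise affine extension of $\iota$ is a local isometry from a complete surface to the plane. Thus it is a covering, and hence a bijection. Transporting the colors by $\iota$ gives a tiling by $W$. If $z$ is a period of the $v$-tiling, then $\iota(\cdot+z)-\iota$ is constant and is a period of this tiling. The constant depends additively and injectively on $z$, which proves the last claim.
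\end{proof}

\section{A cluster of seven discs}\label{sec:cluster}
Let $\Delta_0$ be the equilateral triangle of side $2$. The \emph{standard cluster} consists of
\begin{itemize}
\item three \emph{large} discs of radius $1$, centered at the vertices of $\Delta_0$;
\item the \emph{medium} disc of radius $\rho_1=2/\sqrt3-1$ inscribed between them;
\item three \emph{small} discs of radius $\rho_2=1/(9+4\sqrt3)$, of which the $i$th is inscribed between the medium disc and the large discs $j$ and $k$.
\end{itemize}
It has fifteen tangencies. The twelve that involve a medium or small disc are called \emph{inner contacts}. No constant chosen in this section depends on $W$.

\subsection{Packing properties}
\begin{lem}\label{lem:pack}
\textup{(a)} Suppose some discs of radii $\rho_1$ or $\rho_2$, centered in $\Delta_0$, form a packing together with the three large discs. If one of them has radius $\rho_1$, then all of them belong to the standard cluster.

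\textup{(b)} A triangle with sides at least $2$ and circumradius at most $2$ has angles at least $\pi/6$ and area at least $\sqrt3$. The area equals $\sqrt3$ only for the side lengths $(2,2,2)$ and $(2,2,2\sqrt3)$.
\end{lem}
\begin{proof}
If $z$ lies in a triangle and $o\ne z$, then some vertex is strictly closer to $z$ than to $o$. Consider three mutually tangent discs, and let $o$ be the center of the disc inscribed between them. It follows that any other disc that is centered in their triangle of centers and does not overlap them is strictly smaller than the inscribed one. Apply this to $\Delta_0$, and then to the three triangles into which its center divides it. This gives (a).

Part (b) is the observation used in \cite{CW}. By the law of sines all angles are at least $\pi/6$. The largest angle $\theta$ therefore lies in $[\pi/3,2\pi/3]$, and the area is at least $2\sin\theta$.
\end{proof}

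By (a) and compactness, we can fix $\zeta\in(0,1/100)$ with the following property. Suppose unit discs at the vertices of a triangle with sides in $[2,2+\zeta]$ form a packing with discs of radii $\rho_1,\rho_2$ centered in that triangle. Then at most one disc has radius $\rho_1$, and if there is one, at most three have radius $\rho_2$.

We call a triangle \emph{regular} if its sides differ by less than $\zeta$ from $(2,2,2)$, \emph{flat} if they differ by less than $\zeta$ from $(2,2,2\sqrt3)$, and \emph{bad} otherwise. By compactness there is $a_0\in(0,1)$ such that the bad triangles in (b) have area at least $\sqrt3+a_0$. Let $M$ bound the number of points with mutual distances at least $\rho_2$ in a disc of radius $3$, and set
\[
\eta=\frac{a_0}{8(M+21)}.
\]
For a triangle with sides in $[2,2+\zeta]$ and angles $\theta_i$, the bounds $|\Delta|\ge2\sin(\max\theta_i)$ and $\sum|\theta_i-\pi/3|\le4(\max\theta_i-\pi/3)$ give
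\begin{equation}\label{eq:angles}
|\Delta|-\sqrt3\ge\frac15\sum_i|\theta_i-\pi/3|.
\end{equation}

\subsection{Linearization}
Up to isometry, the positions of seven centers near the standard ones are described by a vector $\xi\in\R^{11}$, with $\xi=0$ for the standard cluster. For example, one may fix the first large center and the direction from it to the second. Let $\Delta$ be the triangle of large centers and $\theta_i$ its angles. Let
\[
t=(\alpha,a,b)\in\R^3\times\R\times\R^3
\]
be the variations of the large, medium and small radii.

The following quantities are first order variations, and so are linear in $(\xi,t)$. We write $2s_i$ for the variation of the side opposite to vertex $i$. We write $\omega_i$ for the overlap of the medium disc with large disc $i$, $\omega_i'$ for its overlap with small disc $i$, and $\omega''_{ij}$ for the overlap of small disc $i$ with large disc $j$. Together these overlaps form a vector $\boldsymbol\omega=(\omega_\nu)\in\R^{12}$. A bar denotes the average within one family. Put
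\[
S=\frac{28+6\sqrt3}{13},\qquad K=\frac{24-6\sqrt3}{13},
\]
\[
\ell(t)=\frac{(4+12\sqrt3)a-(11-6\sqrt3)\bar\alpha-(41+6\sqrt3)\bar b}{13}.
\]

\begin{lem}\label{lem:lin}
The variations of $|\Delta|$ and $\theta_i$ are $2\sqrt3\,\bar s$ and $\sqrt3(s_i-\bar s)$, and
\begin{align}
Ks_i&=(1+S)b_i-a+\frac{S-2}2(\alpha_j+\alpha_k)+\omega_j+\omega_k-\omega_i'-\frac S2(\omega''_{ij}+\omega''_{ik}),\label{eq:side}\\
\bar s&=\frac{\sqrt3}2(a+\bar\alpha-\bar\omega).\label{eq:mean}
\end{align}
For fixed $t$, the map $\xi\mapsto\boldsymbol\omega$ is a bijection onto the hyperplane
\begin{equation}\label{eq:plane}
\Big(2+\frac{\sqrt3K}2\Big)\bar\omega-\bar\omega'-S\bar\omega''=\ell(t).
\end{equation}
Finally, there are numbers $\sigma_\nu>0$, constant in each of the three families, and a linear form $\Lambda(t)=\Lambda_0\sum\alpha_i+\Lambda_1a+\Lambda_2\sum b_i$, such that
\begin{equation}\label{eq:stress}
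2\sqrt3\,\bar s=\Lambda(t)-\sum_\nu\sigma_\nu\omega_\nu.
\end{equation}
\end{lem}
\begin{proof}
The first two formulas follow from Heron's formula and the law of cosines. Consider a point on the perpendicular bisector of side $i$, seen from the endpoints of that side at an angle of elevation $\vartheta$. If the mean of its distances to the endpoints varies by $d$, its height above the side varies by $d\csc\vartheta-s_i\cot\vartheta$. For the medium center, $(\csc\vartheta,\cot\vartheta)=(2,\sqrt3)$. For the $i$th small center, $\cos\vartheta=1/(1+\rho_2)$, which gives $(\csc\vartheta,\cot\vartheta)=(S,K+\sqrt3)$. The difference of the two heights varies by $a+b_i-\omega_i'$, and this is \eqref{eq:side}. The mean distance from the medium center to the vertices varies like the circumradius, that is, by $2\bar s/\sqrt3$. This is \eqref{eq:mean}.

Averaging \eqref{eq:side} and eliminating $\bar s$ gives \eqref{eq:plane}. If $t=0$ and $\boldsymbol\omega=0$, then $s=0$, so the large centers do not move. Neither do the others, since each has contacts with two large discs in independent directions. The bijection now follows by counting dimensions.

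For \eqref{eq:stress}, take a convex combination of the two expressions for $\bar s$ given by \eqref{eq:mean} and by the average of \eqref{eq:side}, with a small positive weight on the latter. All the overlaps then have negative coefficients.
\end{proof}

We fix a compact neighborhood $U$ of $\xi=0$, invariant under permutations of the indices $1,2,3$. We take it so small that the following holds for $\xi\in U$ and radii close to the standard ones. Only the fifteen tangent pairs can meet, \eqref{eq:pair} applies to them, and no three discs meet. The medium and small discs lie in the interior of $\Delta$, and $\Delta$ contains one of the two symmetric halves of the intersection of any two large discs. We also require, for the standard radii and the exact overlaps $\omega^{\rm ex}_\nu$, that
\begin{equation}\label{eq:coercive}
|\Delta|-\sqrt3+2\sum_\nu\sigma_\nu(\omega_\nu^{\rm ex})_+\ge|\xi|/C\qquad\text{on }U.
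\end{equation}
This is possible because, by Lemma \ref{lem:lin}, the left side is $\sum\sigma_\nu|\omega_\nu|+O(|\xi|^2)$ and $\xi\mapsto\boldsymbol\omega$ is injective.

\subsection{Calibrations}
Our list will contain a large tariff for each color $c$, a medium tariff for each legal triple $\tau$, and a small tariff for each pair $(\tau,d)$ with $d\in\tau$. A \emph{labeling} $q$ of the cluster assigns tariffs $c_1,c_2,c_3$ to the large discs, $\tau_0$ to the medium disc, and $(\tau_i,d_i)$ to small disc $i$. It is \emph{legal of type $\tau$} if
\[
\tau_0=\tau_1=\tau_2=\tau_3=\{c_1,c_2,c_3\}=\tau\qquad\text{and}\qquad d_i=c_i\ \text{ for all }i.
\]
Given numbers $P>0$ and $(\kappa_c)_{c\in\mathcal C}$, we define for $\xi\in U$
\begin{align*}
G_q(\xi)&=\sum_{\text{inner contacts}}\Omega+\frac12\sum_{\text{large pairs}}\Omega+P|\Delta|-\sum_i\kappa_{c_i}(\theta_i-\pi/3),\\
D_q(\xi)&=\min_{Z\text{ finite}}\Big(\int_\Delta\min\big(\varphi_+,\dist(\cdot,Z\cup\partial\Delta)^2\big)+\gamma\#Z\Big),\\
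p(q)&=\frac16\sum_ip_{c_i}+p_{\tau_0}+\sum_ip_{(\tau_i,d_i)}.
\end{align*}
Here $\varphi$ is formed with the seven discs only. The functions $G_q$ and $D_q$ are continuous, and a minimizing $Z$ lies in the interior of $\Delta$.

In the next definition, $P_0$ is a small absolute constant, fixed in the proof of Proposition \ref{prop:lower}.

\begin{defin}\label{def:cal}
A \emph{calibration} for $W$ is a choice of tariffs, of numbers $P,\gamma,\kappa_c$, and of a rigid $v$, with the following properties.
\begin{enumerate}
\item[(C1)] $0<P<P_0$, $0<\gamma<P^4$ and $|\kappa_c|<\eta P/2$. The large, medium and small radii differ by less than $P^{1/2}$ from $1$, $\rho_1$ and $\rho_2$. The corresponding profits differ by less than $P^{3/2}$ from
\[
2(\sqrt3-\eta-3\eta^2)P,\qquad\eta P,\qquad\eta^2P.
\]
\item[(C2)] $G_q+D_q\ge p(q)$ on $U$ for every labeling $q$. Equality at a point implies that $q$ is legal, say of type $\tau$, and that $\Delta$ is congruent, with its colors, to $\Delta_\tau(v)$.
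\item[(C3)] For each legal triple $\tau$, equality holds at some point for a legal labeling of type $\tau$. At that point there is a minimizing $Z$ for which deleting $\partial\Delta$ does not change the integrand of $D_q$.
\end{enumerate}
\end{defin}

\section{Global bounds from a calibration}\label{sec:global}
In this section we fix a calibration and let $f$ be its fee. Given a configuration and $\beta>0$, we call a triangle \emph{$\beta$-perfect} if its vertices are centers of large discs, their colors form a legal triple $\tau$, and its sides differ by less than $\beta$ from the corresponding sides of $\Delta_\tau(v)$.

\subsection{The lower bound}
\begin{prop}\label{prop:lower}
Suppose $\Gamma$ has no nonzero vector shorter than $20$. Every $\Gamma$-periodic configuration admits a $\Gamma$-periodic triangulation of the plane, with circumradii at most $3$, such that for all $\beta>0$
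\[
E+PA\ge c_\beta\,\#\{\text{triangles that are not $\beta$-perfect}\}.
\]
The constant $c_\beta>0$ depends only on $\beta$ and the calibration.
\end{prop}
\begin{proof}
In this proof $C$ is absolute, and $o(1)$ tends to zero with $P$, uniformly over all data satisfying (C1). The finitely many smallness conditions on $P$ determine $P_0$.

\emph{Step 1: cleaning the configuration.} Whenever we remove a disc with center $y$ and radius $r$, we add a grid of fillers of mesh $\gamma^{1/4}$ covering $B(y,2)$. This raises the second and third terms of \eqref{eq:E} by at most $C\gamma^{1/2}\le CP^2$. Indeed, the new integrand is at most $\gamma^{1/2}$ in $B(y,2)$. Outside that ball it does not increase, because the squared distance to the grid is at most $(|x-y|-r)^2\le|x-y|^2-r^2$. We apply the following moves, periodically, for as long as possible.

(a) If two discs have overlap greater than $P^{1/3}$, remove one of them. By \eqref{eq:pair} the first term of \eqref{eq:E} drops by at least $P^{5/6}/C$, while the lost profit is at most $4P$.

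(b) Suppose (a) does not apply and some point is at distance at least $2+2P^{1/2}$ from all large centers. Remove the medium and small discs centered within distance $3$ of this point, of which there are at most $M$, and put a large disc there. The new disc overlaps no other. It earns at least $3P$, while the lost profit is at most $2M\eta P\le P/4$.

Each move lowers $E$ by at least $P$, and $E\ge-2A$. So after a finite number $n$ of moves we reach a configuration of energy $E'\le E-nP$ to which neither move applies. Take a periodic Delaunay triangulation of its large centers. The sides are at least $2-o(1)$ and the circumradii are at most $2+o(1)$. In particular every vertex has degree at most $12$.

\emph{Step 2: splitting the energy.} Assign each medium or small disc, periodically, to a triangle containing its center. For a triangle with vertex colors $c_i$ put
\begin{align*}
\EE(\Delta)={}&\int_\Delta\Big(\sum_ju_j-\max_ju_j+\min(\varphi_+,d_Z^2)\Big)+\gamma\#(Z\cap\operatorname{int}\Delta)+P|\Delta|\\
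&-\sum_{\text{assigned discs}}p_j-\sum_i\Big(\frac{p_{c_i}}6+\kappa_{c_i}(\theta_i-\pi/3)\Big).
\end{align*}
Since the angles at a vertex $y$ add up to $2\pi$,
\begin{equation}\label{eq:split}
E'+PA\ge\sum_\Delta\EE(\Delta)+\sum_y(\deg y-6)\Big(\frac{p_y}6-\frac{\pi\kappa_y}3\Big),
\end{equation}
with equality if no filler lies on an edge. By Euler's formula $\sum_y(\deg y-6)=0$, and by (C1) the last bracket is within $\eta P$ of a constant. A vertex surrounded by regular triangles has degree six. Hence the last sum is at least $-18\eta P(n_{\rm b}+n_{\rm f})$, where $n_{\rm b}$ and $n_{\rm f}$ count the bad and the flat triangles.

\emph{Step 3: bad and flat triangles.} Discard the nonnegative integral and filler terms in $\EE$. Lemma \ref{lem:pack}(b), compactness and (C1) then give
\[
\EE(\Delta)\ge\big(a_0-(M+3)\eta\big)P\ \text{ if $\Delta$ is bad},\qquad\EE(\Delta)\ge-(M+3)\eta P\ \text{ if $\Delta$ is flat}.
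\]
The two angles opposite to a Delaunay edge add up to at most $\pi$. The neighbor of a flat triangle across its long side is therefore not flat, and it is clearly not regular. Thus $n_{\rm f}\le3n_{\rm b}$. The bad and flat triangles, together with the vertex sum, contribute to \eqref{eq:split} at least
\[
\Big(\frac{a_0}4-(M+21)\eta\Big)P(n_{\rm b}+n_{\rm f})=\frac{a_0}8P(n_{\rm b}+n_{\rm f}).
\]

\emph{Step 4: regular triangles.} We claim there is an absolute $a_1>0$ such that, for small $P$, every regular triangle with $\EE(\Delta)<a_1P$ has the following two properties. Its vertex discs and assigned discs form a cluster with $\xi\in U$, and no other disc meets $\Delta$.

Otherwise there is a sequence of counterexamples with $P\to0$ and $\limsup\EE(\Delta)/P\le0$. Along a subsequence, and up to isometries, the vertex discs and assigned discs converge to a packing with $n_1$ medium and $n_2$ small discs, and
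\[
|\Delta|-\sqrt3-\frac\eta2\sum_i|\theta_i-\pi/3|\le n_1\eta+n_2\eta^2-\eta-3\eta^2.
\]
By the choice of $\zeta$ and the inequality $M\eta<1$, the right side is nonpositive, and it vanishes only if $(n_1,n_2)=(1,3)$. By \eqref{eq:angles} we conclude that $\Delta=\Delta_0$ and $(n_1,n_2)=(1,3)$. Lemma \ref{lem:pack}(a) shows that the limit is the standard cluster. Any further disc meeting $\Delta$ would meet $\partial\Delta$, and its limit would overlap one of the unit discs. This is excluded since move (a) does not apply, and the claim follows.

Consider such a triangle, with labeling $q$. The integral of $\sum u_j-\max u_j$ over $\Delta$ is the sum of the pair terms in $G_q$. Every disc outside the cluster satisfies $h_j\ge\dist(\cdot,\partial\Delta)^2$ on $\Delta$, and so does the squared distance to any filler outside $\operatorname{int}\Delta$. Hence
\[
\EE(\Delta)\ge G_q(\xi)+D_q(\xi)-p(q)\ge0.
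\]
By (C2) and compactness of $U$, the middle expression has a positive lower bound, depending on $\beta$, unless $\Delta$ is $\beta$-perfect for the cleaned configuration.

Finally, at most $12n$ triangles have a vertex that was inserted in Step 1. These are paid for by $E-E'\ge nP$.
\end{proof}

\subsection{The upper bound}
\begin{prop}\label{prop:upper}
If $W$ tiles the plane, then $\mathfrak m_f(L)\le(2-P)L^2+O(L)$. If $W$ tiles periodically, then some periodic configuration has $E+PA\le0$.
\end{prop}
\begin{proof}
Form the $v$-tiling associated with a tiling by $W$. Place in each triangle a congruent copy of the cluster and the fillers given by (C3). The large discs agree at shared vertices, and each triangle meets only its own seven discs. Since $\partial\Delta$ may be deleted from the integrand of $D_q$, we have $\EE(\Delta)\le G_q+D_q-p(q)=0$ for every triangle.

All degrees are six and no filler lies on an edge, so in the periodic case $E+PA=\sum\EE(\Delta)\le0$. In general, keep the discs and fillers of the triangles that meet $[0,L]^2$, and use the map from Lemma \ref{lem:reform}. The same summation applies, with an error $O(L)$ from the triangles and vertices near the boundary.
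\end{proof}

\section{Existence of calibrations}\label{sec:exist}
We first solve the problem obtained by omitting $D_q$, which corresponds to fillers that pay no rent. We then show that the solution can be adjusted to a small positive rent.

\subsection{Fillers without rent}
\begin{prop}\label{prop:free}
There are tariffs and numbers $P,\kappa_c$ satisfying the conditions of \textup{(C1)} that do not involve $\gamma$, with the following properties. If $q$ is not legal, then $G_q>p(q)$ on $U$. If $q$ is legal, then $\min_UG_q=p(q)$, and the minimizer is unique and interior. At this minimizer:
\begin{enumerate}
\item[(i)] $\Delta=\Delta_0$, all fifteen overlaps are positive, and the Hessian of $G_q$ is positive definite;
\item[(ii)] the derivative of the side lengths of the minimizing triangle with respect to the three small radii is invertible.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: rescaling.} Let $P=\delta^{3/2}$. Let the radii differ from the standard ones by $\delta t$, let the position be $\delta\xi$, and let the three multipliers $\kappa_{c_i}$ be $Pk_i$. For now $t\in\R^7$ and $\mathbf k=(k_1,k_2,k_3)$ are free parameters, and we write $G$ for the resulting function. Let $J_\nu$ and $J_0$ be the values of $J$ in \eqref{eq:pair} at the inner and the large tangencies of the standard cluster. Put
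\[
V_\nu(\omega)=J_\nu\omega_+^{5/2}-\sigma_\nu\omega+C_\nu,
\]
with $C_\nu$ chosen so that $\min V_\nu=0$. The minimum is attained only at a point $\omega_\nu^*>0$, and $V_\nu''(\omega_\nu^*)>0$. Define
\[
H_\delta(\xi;t,\mathbf k)=\delta^{-5/2}(G-\sqrt3P)-\Lambda(t)+\sum_\nu C_\nu.
\]
By \eqref{eq:pair} and Lemma \ref{lem:lin}, $H_\delta$ converges locally in $C^2$, as $\delta\to0$, to
\[
H_0=\sum_\nu V_\nu(\omega_\nu)+\frac{J_0}2\sum_i(\alpha_j+\alpha_k-2s_i)_+^{5/2}-\sqrt3\sum_ik_i(s_i-\bar s).
\]

Choose $t^*=(0,a^*,(b^*,b^*,b^*))$ so that \eqref{eq:side} and \eqref{eq:mean} hold with $s=0$ and $\boldsymbol\omega=\boldsymbol\omega^*$. By Lemma \ref{lem:lin}, the nonnegative function $H_0(\cdot\,;t^*,0)$ has a single zero $\xi^*$. At $\xi^*$ we have $s=0$, and the Hessian is positive definite.

For bounded $t$ and small $\mathbf k$, the minimizers of $H_\delta$ over $\delta^{-1}U$ stay bounded as $\delta\to0$. Indeed, Young's inequality bounds each inner pair energy from below by $2\sigma_\nu P(\omega^{\rm ex}_\nu)_+-C\delta^{5/2}$, so \eqref{eq:coercive} gives $H_\delta\ge|\xi|/C-C$, while $H_\delta(0)\le C$. It follows from the implicit function theorem that, for $(t,\mathbf k)$ in a fixed neighborhood of $(t^*,0)$ and small $\delta\ge0$, the minimizer is unique, nondegenerate and close to $\xi^*$. It converges in $C^1$, as a function of $(t,\mathbf k)$, when $\delta\to0$. Let $m_\delta(t,\mathbf k)$ be the minimum value. Define $s^\delta(t,\mathbf k)\in\R^3$ so that the sides of the minimizing triangle are $2+2\delta s_i^\delta$, and let $s^0$ be its limit.

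\emph{Step 2: the quadratic model.} The middle term of $H_0$ vanishes at $(\xi^*,t^*)$ together with its first two derivatives. Hence, as $\eps\to0$,
\begin{equation}\label{eq:limit}
\eps^{-2}m_0(t^*+\eps t,\eps\mathbf k)\to Q(t,\mathbf k):=\min_\xi\Big(\frac12\sum_\nu V_\nu''(\omega_\nu^*)\,\omega_\nu^2-\sqrt3\sum_ik_i(s_i-\bar s)\Big)
\end{equation}
locally uniformly. Likewise $\eps^{-1}s^0(t^*+\eps t,\eps\mathbf k)$ converges locally in $C^1$ to the value $\hat s(t,\mathbf k)$ of $s$ at the minimizer in \eqref{eq:limit}. Here $Q$ is a quadratic form and $\hat s$ is linear.

For $\mathbf k=0$ we are minimizing a positive diagonal form on the hyperplane \eqref{eq:plane}. So $Q(t,0)$ is a positive multiple of $\ell(t)^2$. At the minimizer, $\boldsymbol\omega$ is proportional to $\ell(t)$ and $\bar\omega$ is a nonzero multiple of $\ell(t)$. It follows that $\partial\hat s/\partial b$ is invertible. For if $\alpha$, $a$, $\mathbf k$ and $\hat s$ vanish, then \eqref{eq:mean} gives $\bar\omega=0$, hence $\boldsymbol\omega=0$, and \eqref{eq:side} gives $b=0$.

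\emph{Step 3: encoding the legal triples.} Choose positive numbers $(\alpha_c)_{c\in\mathcal C}$ that are linearly independent over $\mathbb Q(\sqrt3)$. Let $\bar\alpha_\tau$ be their mean over $\tau$, and set
\[
a_\tau=-\bar\alpha_\tau,\qquad(1+S)b_{\tau,d}=-\bar\alpha_\tau-\frac{S-2}2(3\bar\alpha_\tau-\alpha_d).
\]
A labeling $q$ determines the vector $t_q=\big((\alpha_{c_i}),a_{\tau_0},(b_{\tau_i,d_i})\big)$. For a color $c$, let $n_0\in\{0,1\}$ record whether $c\in\tau_0$. Let $n_1$, $n_2$ and $n_3$ count the indices $i\in\{1,2,3\}$ with $c_i=c$, with $d_i=c$, and with $c\in\tau_i$, respectively. The coefficient of $\alpha_c$ in $39\,\ell(t_q)$ is
\[
(16+9\sqrt3)\frac{n_3}3-(4+12\sqrt3)n_0-(11-6\sqrt3)n_1-(1+3\sqrt3)n_2.
\]
If this vanishes, then $4n_0+11n_1+n_2=16n_3/3$. This forces $(n_0,n_1,n_2,n_3)$ to be $(0,0,0,0)$ or $(1,1,1,3)$, and in both cases the coefficient does vanish. Thus $\ell(t_q)=0$ exactly when $\tau_0=\tau_1=\tau_2=\tau_3$ and both $(c_i)$ and $(d_i)$ enumerate this triple.

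It remains to force the two enumerations to agree. This is the role of the multipliers. Take $\mathbf k_q=\chi(\alpha_{c_1},\alpha_{c_2},\alpha_{c_3})$ with $\chi>0$ small. If $\ell(t_q)=0$, then \eqref{eq:side} gives
\[
K\hat s_i(t_q,0)=\frac{S-2}2(\alpha_{d_i}-\alpha_{c_i}),
\]
and therefore
\begin{equation}\label{eq:perm}
Q(t_q,\mathbf k_q)=\chi\,\frac{\sqrt3(S-2)}{4K}\sum_i(\alpha_{c_i}-\alpha_{d_i})^2+O(\chi^2).
\end{equation}
Note that $S>2$ and $K>0$.

For each $\tau$, the invertibility of $\partial\hat s/\partial b$ lets us change the three numbers $b_{\tau,d}$ by $O(\chi)$ so that $\hat s(t_q,\mathbf k_q)=0$ for a legal labeling of type $\tau$. The other legal labelings of that type differ only by a permutation of the indices. Since $Q$ is a quadratic form and $Q(\cdot,0)$ is a multiple of $\ell^2$, these changes preserve \eqref{eq:perm}. For the labelings that had $\ell(t_q)\ne0$, the value of $Q$ stays bounded away from zero. We can thus fix $\chi$ so that every illegal labeling has a strictly larger value of $Q(t_q,\mathbf k_q)$ than every legal one.

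\emph{Step 4: returning to $\delta>0$.} We use the parameters $(t^*+\eps t_q,\eps\mathbf k_q)$. First fix $\eps$ small, in particular with $\eps\chi\alpha_c<\eta/2$ for all $c$, and then take $\delta$ small. By the $C^1$ convergences above, a further arbitrarily small change of the $b_{\tau,d}$ makes $s^\delta=0$ for all legal labelings, with $\partial s^\delta/\partial b$ invertible. Let $m_\tau$ be the value of $m_\delta$ for the legal labelings of type $\tau$. The value for any illegal labeling still exceeds every $m_\tau$.

Now define the profits by
\begin{align*}
p_c&=2(\sqrt3-\eta-3\eta^2)P+6\delta^{5/2}\Lambda_0\eps\alpha_c,\\
p_\tau&=\eta P+\delta^{5/2}\Big(\Lambda_1(a^*+\eps a_\tau)-\sum_\nu C_\nu+m_\tau\Big),\\
p_{(\tau,d)}&=\eta^2P+\delta^{5/2}\Lambda_2(b^*+\eps b_{\tau,d}).
\end{align*}
Then $G_q-p(q)=\delta^{5/2}(H_\delta-m_{\tau_0})$ for every labeling, which gives the required inequalities. At a legal minimizer the sides equal $2$, so the large discs have overlaps $\delta\eps(\alpha_{c_j}+\alpha_{c_k})>0$. The inner overlaps divided by $\delta$ are close to $\omega_\nu^*>0$. Finally, the radii and profits differ from the values in (C1) by $O(P^{2/3})$ and $O(P^{5/3})$, so (C1) holds for small $\delta$.
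\end{proof}

\subsection{Stability under a small rent}
We fix the data of Proposition \ref{prop:free}, and constants may now depend on them. The term $D_q$ tends to zero with $\gamma$, but this is not enough. The minimizing triangles must still fit together exactly, and $D_q$ need not be differentiable. What we can prove is a one-sided bound on its second derivatives.

We say that a function is \emph{$\epsilon$-supported} on a ball if, for each point of the ball, it has a majorant on the ball that agrees with it at that point and has $C^2$ norm at most $\epsilon$.

\begin{lem}\label{lem:filler}
Let $X\in\R^{18}$ denote the positions and radii of a cluster, and write $D^\gamma(X)$ for $D_q(\xi)$. Let $X_0$ be a legal minimizer from Proposition \ref{prop:free}. There is a ball about $X_0$ on which, for all small $\gamma$, the function $D^\gamma$ is $C\gamma^{1/2}$-supported. On this ball, deleting $\partial\Delta$ does not change the integrand for any minimizing $Z$.
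\end{lem}
\begin{proof}
Let $O_X=\{x\in\Delta:\varphi(x)>0\}$. Since the large discs overlap, their interiors cover $\partial\Delta$. So for $X$ near $X_0$, the set $O_X$ stays at a fixed positive distance from $\partial\Delta$. It is the union of the bounded components of the complement of the seven discs.

A grid of mesh $\gamma^{1/4}$ shows that $D^\gamma\le C\gamma^{1/2}$. For a minimizing $Z$ the integrand is nonnegative and uniformly Lipschitz, so it tends to zero uniformly with $\gamma$. This proves the last assertion. Consequently
\begin{equation}\label{eq:hole}
D^\gamma(X)=\min_Z\Big(\int_{O_X}\min\big(\min_jh_j^X,\ d_Z^2\big)+\gamma\#Z\Big).
\end{equation}

At most two of the seven circles pass through any point, and they cross transversally. For each coordinate $X^n$ we can therefore find a smooth, compactly supported vector field $\mathbf w_n(x,X)$ such that
\[
\partial_{X^n}h_j^X+\mathbf w_n\cdot\nabla h_j^X=0\qquad\text{near the $j$th circle, for every }j.
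\]
Indeed, these linear equations can be solved locally, and the solutions can be patched with a partition of unity. Integrating the fields along the segment from $X_0$ to $X$ gives diffeomorphisms $\Psi_X$ of the plane. They depend smoothly on $X$, equal the identity outside a compact set, and satisfy $h_j^X\circ\Psi_X=h_j^{X_0}$ near the $j$th circle. In particular $\Psi_X(O_{X_0})=O_X$.

Fix $X'$, and write a minimizing set for $X'$ as $\Psi_{X'}(Z_0)$. We use $\Psi_X(Z_0)$ as a competitor in \eqref{eq:hole} and change variables. At $x\in O_{X_0}\setminus Z_0$, the integrand becomes the minimum of the functions
\[
X\mapsto h_j^X(\Psi_Xx)\det D\Psi_X(x),\qquad X\mapsto|\Psi_Xx-\Psi_Xz|^2\det D\Psi_X(x)\quad(z\in Z_0).
\]
These functions are positive, and the first two derivatives of their logarithms are bounded uniformly in $x$ and $z$. For the first kind, this holds because $h_j^X(\Psi_Xx)$ is independent of $X$ near the circle and is bounded below elsewhere. For the second kind, $\Psi_Xx-\Psi_Xz$ has length comparable to $|x-z|$, and its derivatives in $X$ are $O(|x-z|)$. Thus the $C^2$ norm of each function is at most $C$ times its value at $X'$.

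For each $x$, select measurably a function that attains the minimum at $X'$. Integrate over $x$ and add $\gamma\#Z_0$. The result is a majorant of $D^\gamma$ that agrees with it at $X'$ and has $C^2$ norm at most $CD^\gamma(X')$.
\end{proof}

The next lemma takes the place of the inverse function theorem. It uses the Lipschitz approximation of $BV$ maps \cite[Theorem 5.34]{AFP}: a map $g\in BV(\R^n;\R^n)$ agrees with a $C$-Lipschitz map outside a set of measure at most $C|Dg|(\R^n)$, where $C$ depends only on $n$.

\begin{lem}\label{lem:onto}
Let $\Phi_0(b,\Pi)$ be smooth near a closed ball $B\subset\R^3\times\R^3$. Suppose that $I_0=(\partial_\Pi\Phi_0,\Pi)$ has invertible derivative at the center $z_0$. Let $\Phi_\gamma-\Phi_0$ be $\epsilon_\gamma$-supported on $B$, where $\epsilon_\gamma\to0$ as $\gamma\to0$. Then there is a neighborhood of $I_0(z_0)$, independent of $\gamma$, in which all points outside a set of measure $o(1)$ have the form $(\partial_\Pi\Phi_\gamma(b,\Pi),\Pi)$, with $(b,\Pi)$ an interior point of $B$ at which $\Phi_\gamma$ is differentiable.
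\end{lem}
\begin{proof}
The function $R_\gamma=\Phi_\gamma-\Phi_0$ is the infimum of its supporting majorants. Hence its Lipschitz constant is $O(\epsilon_\gamma)$, and $C\epsilon_\gamma\mathrm{Id}-D^2R_\gamma$ is a nonnegative matrix valued measure. Test the trace of this measure against a cutoff function and integrate by parts. We see that $D^2R_\gamma$ has total variation $O(\epsilon_\gamma)$ on compact subsets of the interior of $B$.

Let $B'$ be a smaller concentric closed ball on which $I_0$ is a diffeomorphism. Apply the Lipschitz approximation to $\nabla R_\gamma$ times a cutoff function. We obtain uniformly Lipschitz maps that agree with $\nabla R_\gamma$ on $B'\setminus N_\gamma$, where $N_\gamma$ has measure $o(1)$ and contains the points of nondifferentiability. These maps tend to zero in measure on $B'$, hence uniformly.

We thus have uniformly Lipschitz maps $I_\gamma$ that converge uniformly to $I_0$ on $B'$ and equal $(\partial_\Pi\Phi_\gamma,\Pi)$ off $N_\gamma$. By Brouwer degree, $I_\gamma(B')$ contains a fixed neighborhood of $I_0(z_0)$ for small $\gamma$. The set $I_\gamma(N_\gamma)$ has measure $o(1)$.
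\end{proof}

\begin{prop}\label{prop:exist}
Every finite set of Wang tiles has a calibration.
\end{prop}
\begin{proof}
We start from Proposition \ref{prop:free}, and will change only $P$, the $\kappa_c$, the small radii and the medium profits. For each legal triple $\tau=\{c_1,c_2,c_3\}$, fix one legal labeling $q$ of type $\tau$. By symmetry it suffices to consider this one. Fix a small closed ball $U_\tau\subset U$ about its minimizer, on which all fifteen overlaps are positive and Lemma \ref{lem:filler} applies.

The difference $G_q-p(q)$ has a positive lower bound on $U\setminus U_\tau$. For illegal labelings it has one on all of $U$. These bounds and the strict inequalities of (C1) survive small changes of the data. Since $D_q\ge0$, it remains to arrange (C2) and (C3) on each $U_\tau$.

Let $b$ now denote the three small radii belonging to $\tau$, and put
\[
\Theta(\Delta)=\big(|\Delta|,\ \pi/3-\theta_1,\ \pi/3-\theta_2\big),\qquad\Pi=\big(P,\ \kappa_{c_1}-\kappa_{c_3},\ \kappa_{c_2}-\kappa_{c_3}\big).
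\]
Then $\Theta$ gives coordinates on triangles up to congruence, and $G_q$ is the sum of the pair terms and $\Pi\cdot\Theta(\Delta)$. For $z=(b,\Pi)$ in a small ball $B_\tau$ about its initial value, set
\[
\Phi_0(z)=\min_{U_\tau}G_q,\qquad\Phi_\gamma(z)=\min_{U_\tau}(G_q+D^\gamma).
\]
The function $G_q$ is smooth here. So is its minimizer $\xi(z)$, which lies in the interior of $U_\tau$. The derivative $\partial_\Pi\Phi_0$ is the value of $\Theta$ at $\xi(z)$. By Proposition \ref{prop:free}(ii), the map $(\partial_\Pi\Phi_0,\Pi)$ therefore has invertible derivative at the center of $B_\tau$.

Next, $\Phi_\gamma-\Phi_0$ is $o(1)$-supported on $B_\tau$. Indeed, a minimizer for $\Phi_\gamma(z')$ has the form $\xi(z')+\xi'$, where $\xi'\to0$ uniformly as $\gamma\to0$. Let $\tilde D$ be the majorant given by Lemma \ref{lem:filler} at this cluster. Then
\[
z\mapsto G_q(\xi(z)+\xi';z)-G_q(\xi(z);z)+\tilde D(\xi(z)+\xi';b)
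\]
majorizes $\Phi_\gamma-\Phi_0$, agrees with it at $z'$, and has $C^2$ norm $O(|\xi'|+\gamma^{1/2})$. Hence Lemma \ref{lem:onto} applies for each $\tau$.

We now choose the parameters $(v,\kappa,P)$, which are shared by all triples. Let them range over a small ball about their initial values, the initial value of $v$ being $0$. For each $\tau$ the map
\[
(v,\kappa,P)\mapsto\big(\Theta(\Delta_\tau(v)),\Pi\big)\in\R^6
\]
is a submersion, because the three colors of $\tau$ are distinct. Since $\Delta_\tau(0)=\Delta_0$, it takes values in the neighborhood from Lemma \ref{lem:onto} if the ball is small enough, independently of $\gamma$. The preimage of the exceptional set has measure $o(1)$. There are finitely many triples, and almost every $v$ is rigid. So for small $\gamma$ we can choose $(v,\kappa,P)$, with $v$ rigid, outside all these preimages.

For each $\tau$ we then have small radii $b$ such that $\Phi_\gamma$ is differentiable at $(b,\Pi)\in B_\tau$ and
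\[
\partial_\Pi\Phi_\gamma(b,\Pi)=\Theta(\Delta_\tau(v)).
\]
These choices do not conflict, as each small tariff belongs to a single triple. For any minimizer $\xi$, the function $\Pi\mapsto G_q(\xi)+D^\gamma(\xi)$ is affine with slope $\Theta(\Delta)$ and touches $\Phi_\gamma(b,\cdot)$ from above. Hence every minimizer has $\Delta$ congruent to $\Delta_\tau(v)$.

Finally, reset $p_\tau$ so that $p(q)=\Phi_\gamma(b,\Pi)$. All the changes are as small as we wish if the balls, and then $\gamma$, are small. This gives (C1) and (C2), and (C3) follows from the last assertion of Lemma \ref{lem:filler}.
\end{proof}

\section{Failure of crystallization}\label{sec:main}
We can now combine the previous sections. Recall that the source is planar Lebesgue measure and the cost is $|x-y|^2$.

\begin{thm}\label{thm:main}
For every finite set $W$ of Wang tiles there are a fee $f$ of the form \eqref{eq:menu} and a number $e_0$ such that:
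\begin{enumerate}
\item[(i)] $e(f)\ge e_0$, with equality if and only if $W$ tiles the plane;
\item[(ii)] some periodic arrangement has cost per unit area $e_0$ if and only if $W$ tiles the plane periodically.
\end{enumerate}
\end{thm}
\begin{proof}
Take a calibration from Proposition \ref{prop:exist}, let $f$ be its fee, and put $e_0=2-P$. Passing to a sublattice does not change $E/A$, so Proposition \ref{prop:lower} applies to all periodic configurations. With Lemma \ref{lem:reform} it gives $e(f)\ge e_0$. Both ``if'' statements then follow from Proposition \ref{prop:upper}.

Suppose $e(f)=e_0$. Then there are periodic configurations with $(E+PA)/A$ arbitrarily small. Fix $\beta,R>0$. By Proposition \ref{prop:lower}, the points within distance $R$ of a triangle that is not $\beta$-perfect fill an arbitrarily small fraction of the area. Some disc of radius $R$ therefore meets only $\beta$-perfect triangles. Center these discs at the origin, and let $\beta\to0$ and $R\to\infty$. There are finitely many colors and the triangles are uniformly nondegenerate, so a subsequence converges locally to a $v$-tiling. By Lemma \ref{lem:tiles}, $W$ tiles the plane.

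If a periodic arrangement has cost per unit area $e_0$, its configuration has $E+PA\le0$. All the triangles of Proposition \ref{prop:lower} are then $\beta$-perfect for every $\beta$, and so they form a periodic $v$-tiling. By Lemma \ref{lem:tiles}, $W$ tiles periodically.
\end{proof}

\begin{cor}\label{cor:main}
There is an increasing, concave fee $f$ of the form \eqref{eq:menu} such that every periodic arrangement has cost per unit area strictly larger than $\lim_{L\to\infty}L^{-2}\mathfrak m_f(L)$.
\end{cor}
\begin{proof}
There is a finite set of Wang tiles that tiles the plane but has no periodic tiling \cite{Ber}. Eleven tiles suffice \cite{JR}. Apply Theorem \ref{thm:main} to such a set.
\end{proof}

The matching rules are also visible in the minimizers of the finite problem. As in Lemma \ref{lem:reform}, we give each nonempty warehouse a contract that is cheapest for its load.

\begin{cor}\label{cor:square}
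Suppose $W$ tiles the plane, and let $f$ be the fee constructed above. For every $\beta>0$ there is a constant $C$ with the following property. For $L\ge20$ and any minimizer for $\mathfrak m_f(L)$, the square $[0,L]^2$ is covered, up to area $CL$, by $\beta$-perfect triangles with disjoint interiors.
\end{cor}
\begin{proof}
Repeat the minimizer with period lattice $L\Z^2$. By Lemma \ref{lem:reform} and Proposition \ref{prop:upper}, the resulting configuration has $E+PA\le CL$. By Proposition \ref{prop:lower}, only $O(L)$ triangles per period fail to be $\beta$-perfect. All the triangles have diameter at most $6$, so these and the triangles meeting the boundary of the square have total area $O(L)$.
\end{proof}

\end{document}
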